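\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\huge A Short Proof of the Regret Bound for\\
Risk-Sensitive Pricing of Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electric utility buys reductions in peak consumption at a posted price. It knows neither the affine demand curve of its customers nor the distribution of the shocks to that curve. Khezeli and Bitar showed that a perturbed myopic pricing policy incurs a risk-sensitive regret of $O(\sqrt{T}\log T)$ over $T$ days. We give a short proof of their theorem, for the same policy and under the same assumptions. The estimated intercept cancels from the posted price, so the slope is the only regression parameter that must be controlled. Its mean squared error is bounded by one application of the Cauchy--Schwarz inequality and a telescoping sum. No matrices or concentration inequalities are used. We also prove that the posted prices stay bounded, which the original argument asserts without proof.
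\end{abstract}

\section{Introduction}

In a price-based \emph{demand response} program, a utility pays its customers to consume less during peak hours. The utility can discover how they respond only by varying its offer, and every departure from the best offer costs money. Khezeli and Bitar \cite{KB} study this problem for a utility that maximizes a quantile of its daily savings. Their policy fits a line by least squares, estimates a quantile from the residuals, and perturbs the resulting price on alternate days. Their main theorem bounds its $T$-day regret by $O(\sqrt T\log T)$.\footnote{A preliminary version \cite{KBconf} announces the rate $O(\sqrt T)$. Our subject is Theorem 1 of \cite{KB}, which carries the logarithm.}

The proof in \cite{KB} treats the slope and the intercept jointly. Following Lai and Wei \cite{LW}, it propagates a quadratic form in the inverse Gram matrix through the Sherman--Morrison formula. It then inverts that matrix explicitly, bounds the accumulated increments by a logarithmic integral, and recovers the estimation error from a lower bound on the smallest eigenvalue. The quantile error is obtained by integrating the Dvoretzky--Kiefer--Wolfowitz inequality.

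\emph{Contribution and Related Work:} \
We prove the theorem without these steps, using two observations. First, any error in the estimated intercept shifts the residual quantile by the opposite amount, and therefore has no effect on the price. Second, once a constant is added to its denominator, the squared slope error itself obeys a one-step inequality that telescopes (Lemma \ref{lem:slope}). For the quantile, the variance of a uniform order statistic suffices. Both proofs need bounded prices. This is asserted in \cite{KB} and proved here (Lemma \ref{lem:bounded}). We also recover the second theorem of \cite{KB}, on varying wholesale prices, and improve its order from $\log^2 T$ to $\log T$.

We retain from \cite{KB} the expression of regret as a sum of squared pricing errors, and the grouping of days into pairs to bound price dispersion and to sum those errors. The closest antecedent of Lemma \ref{lem:slope} is the work of Lai and Robbins \cite{LR}, who analyze the least squares slope through centered sums and prove almost sure consistency when the dispersion of the design outgrows $\log t$. Our finite-time argument is a scalar relative of those in \cite{LR,LW}. It combines the updating formula for centered sums \cite{Wel} with the telescoping device from the classical proof of the martingale strong law \cite[Ch.~12]{Wil}.

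Related analyses of risk-neutral pricing \cite{dBZ,KZ,KBagg} also estimate the whole parameter vector under forced price dispersion. Another route to the theorem is to quote the self-normalized inequality of Abbasi-Yadkori et al.\ \cite{APS}. That moves the main work into the quoted result, and still requires the eigenvalue bound and the price bound.

\emph{Organization:} \
Sections \ref{sec:model}--\ref{sec:pricing} recall the model, the estimators, and the policy, and state what we need about each. Section \ref{sec:regret} contains the regret bounds. The proofs are collected in the Appendix.

\section{Model}\label{sec:model}

\subsection{Responsive Demand Model}
On day $t=1,2,\dots$, the utility posts a price $p_t$ and observes the aggregate demand reduction
\[
D_t=ap_t+b+\eps_t .
\]
The unknown pair $(a,b)$ lies in a known rectangle $\Theta:=[\underline a,\overline a]\times[0,\overline b]$ with $\underline a>0$. The shocks $\eps_t$ are independent and have mean zero and a common unknown distribution function $F$.

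\begin{assumption}\label{ass:F}
The shocks take values in a bounded interval $[\underline\eps,\overline\eps]$. For some $L\ge1$ and all $x,y$ in this interval,
\[
|x-y|/L\le |F(x)-F(y)|\le L|x-y|.
\]
\end{assumption}

We write $v:=\E[\eps_t^2]$ and $B:=\max\{|\underline\eps|,|\overline\eps|\}$, and we let $F^{-1}(s):=\inf\{x:F(x)\ge s\}$.

\subsection{Utility Model and Pricing Policies}
The utility saves $(c_t-p_t)D_t$ on day $t$. Here $c_t\in[0,\overline c]$, the wholesale price less the retail price, is an arbitrary deterministic sequence, and $c_t$ is revealed before $p_t$ is chosen. Fix a risk level $\alpha\in(0,1)$ and put $q:=b+F^{-1}(\alpha)$. The \emph{risk-sensitive revenue} at price $p$, which represents the savings secured with probability $1-\alpha$, is
\begin{equation}\label{eq:revenue}
r_t(p):=(c_t-p)(ap+q).
\end{equation}
Its maximizer is the \emph{oracle price} $p_t^*:=c_t/2-q/(2a)$. As in the analysis of \cite{KB}, prices are not clipped, and \eqref{eq:revenue} is used for every real $p$.\footnote{Confining the oracle to $[0,c_t]$ can only lower the regret. For $p>c_t$, the exact $\alpha$-quantile of the savings falls short of \eqref{eq:revenue} by at most $2B(p-c_t)$. This is at most $B(p-p_t^*)^2/(2\eta)$ if $c_t-p_t^*\ge\eta>0$. Under such a margin, our bounds therefore hold for the exact quantile too, up to a constant factor.}

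A policy $\pi$ is \emph{feasible} if $p_1$ is deterministic and each later price is a measurable function of the earlier prices and demands. In that case $p_t$ is measurable with respect to $\mathcal F_{t-1}:=\sigma(\eps_1,\dots,\eps_{t-1})$.

\subsection{Performance Metric}
Since $r_t(p_t^*)-r_t(p)=a(p-p_t^*)^2$, the \emph{regret} of $\pi$ is
\begin{equation}\label{eq:regret}
\Delta^\pi(T):=\sum_{t=1}^T\E[r_t(p_t^*)-r_t(p_t)]
=a\sum_{t=1}^T\E[(p_t-p_t^*)^2].
\end{equation}

\section{Demand Model Learning}\label{sec:learning}

\subsection{Parameter Estimation}
Let $(\widehat a_t,\widehat b_t)$ be the Euclidean projection onto $\Theta$ of the least squares estimate from the first $t$ days. Where that estimate is not unique, as at $t=1$, any measurable choice is allowed. Write $\bar p_t$ and $\bar\eps_t$ for the averages of the first $t$ prices and shocks, and set
\[
J_t:=\sum_{k=1}^t(p_k-\bar p_t)^2,\qquad
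M_t:=\sum_{k=1}^t(p_k-\bar p_t)\eps_k .
\]
When $J_t>0$, the least squares slope equals $a+M_t/J_t$. Projection onto a rectangle clips each coordinate separately, so
\begin{equation}\label{eq:clip}
u_t:=\widehat a_t-a\quad\text{lies between $0$ and $M_t/J_t$.}
\end{equation}

\begin{lemma}[Slope Error]\label{lem:slope}
Fix a feasible policy and $t\ge3$. If $J_t\ge\ell$ almost surely for a constant $\ell>0$, then
\[
\E[u_t^2]\le\frac{12\,v\log t}{\ell}.
\]
\end{lemma}

\begin{remark}[On the Normalization]
The scalar counterpart of the quadratic form in \cite{KB,LW} is $M_k^2/J_k$. We follow $M_k^2/(\ell+J_k)^2$ instead, which at $k=t$ is already the squared least squares error up to a factor of four. With the denominator squared, the contributions of fresh noise add up to at most $v/\ell$, however large $J_t$ becomes. The lemma thus needs neither bounded prices nor bounded shocks. Its logarithm is just the harmonic sum $\sum_{k<t}\E[\bar\eps_k^{\,2}]$.
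\end{remark}

\subsection{Quantile Estimation}
For a sequence $z=(z_k)$, let $Q_t(z)$ be the $\lceil\alpha t\rceil$th smallest of $z_1,\dots,z_t$. The map $Q_t$ is nondecreasing in each entry and commutes with the addition of a constant. Hence
\begin{equation}\label{eq:lip}
|Q_t(z)-Q_t(z')|\le\max_{k\le t}|z_k-z'_k|.
\end{equation}
The utility estimates $F^{-1}(\alpha)$ by the residual quantile $\widehat F_t^{-1}(\alpha):=Q_t(D-\widehat a_tp-\widehat b_t)$, where $D=(D_k)$ and $p=(p_k)$. The estimated intercept cancels from the resulting estimate of $q$:
\begin{equation}\label{eq:cancel}
\widehat q_t:=\widehat b_t+\widehat F_t^{-1}(\alpha)=b+Q_t(\eps-u_tp).
\end{equation}
Apart from the slope, the only source of error is therefore $\xi_t:=Q_t(\eps)-F^{-1}(\alpha)$, which does not depend on the policy.

\begin{proposition}\label{prop:quantile}
For every $t\ge1$, we have $\E[\xi_t^2]\le L^2/(2t)$.
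\end{proposition}

\section{The Perturbed Myopic Policy}\label{sec:pricing}

Fix $\rho\ge0$ and let $\delta_t:=\operatorname{sgn}(c_t-c_{t-1})\,t^{-1/4}$, with $\operatorname{sgn}(0)=1$. The \emph{perturbed myopic policy} of \cite{KB} starts from a deterministic $p_1$. After each odd day $t$, it updates its estimates and uses them for two days:\footnote{The appendix of \cite{KB} updates after even days instead, starting from deterministic $p_1$ and $p_2$. Our proofs cover that variant on replacing odd $t$ by even $t$, and three initial days by four.}
\begin{equation}\label{eq:policy}
\begin{aligned}
p_{t+1}&=\frac{c_{t+1}}2-\frac{\widehat q_t}{2\widehat a_t},\\
p_{t+2}&=\frac{c_{t+2}}2-\frac{\widehat q_t}{2\widehat a_t}+\rho\delta_{t+2}.
\end{aligned}
\end{equation}

\begin{lemma}[Bounded Prices]\label{lem:bounded}
Under \eqref{eq:policy}, $|p_t|\le P$ for all $t$, where the finite constant $P$ depends only on $p_1$, $\rho$, $\alpha$, $B$, $\overline c$, and $\Theta$.
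\end{lemma}

\begin{remark}[On the Price Bound]
The residuals depend on past prices, so $\widehat F_t^{-1}(\alpha)$ can leave $[\underline\eps,\overline\eps]$, and the lemma is not immediate from the projection onto $\Theta$. The explicit bound stated in \cite{KB} cannot hold in general: it does not involve $\rho$, whereas $|p_3-p_2|\ge3^{-1/4}\rho$. A reader who grants boundedness, as \cite{KB} does, may skip Appendix \ref{app:bounded}.
\end{remark}

\section{A Bound on Regret}\label{sec:regret}

For odd $t$, the pricing errors on days $t+1$ and $t+2$ are $e_t$ and $e_t+\rho\delta_{t+2}$, where
\[
e_t:=\frac q{2a}-\frac{\widehat q_t}{2\widehat a_t}
=\frac{(q/a)\,u_t+q-\widehat q_t}{2\widehat a_t}.
\]
By \eqref{eq:lip}, \eqref{eq:cancel}, and Lemma \ref{lem:bounded}, we have $|\widehat q_t-q|\le P|u_t|+|\xi_t|$. Thus $2\underline a|e_t|\le\kappa|u_t|+|\xi_t|$ with $\kappa:=P+|q|/a$, and Proposition \ref{prop:quantile} gives
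\begin{equation}\label{eq:error}
\E[e_t^2]\le\frac{\kappa^2}{2\underline a^2}\,\E[u_t^2]+\frac{L^2}{4\underline a^2\,t}.
\end{equation}
Inserting Lemma \ref{lem:slope} and summing yields the main theorem of \cite{KB}.

\begin{theorem}[Sub-linear Regret]\label{thm:main}
Let $\rho>0$. There are finite positive constants $C_0,C_1,C_2$, independent of the sequence $\{c_t\}$, such that the policy \eqref{eq:policy} satisfies
\[
\Delta^\pi(T)\le C_0+C_1\sqrt T\log T+C_2\log T
\]
for every $T\ge3$.
\end{theorem}

\begin{corollary}[Price Consistency]\label{cor:price}
If $\rho>0$, then $\E[(p_t-p_t^*)^2]=O(\log t/\sqrt t)$ under \eqref{eq:policy}.
\end{corollary}

\subsection{Varying Wholesale Prices}
When wholesale prices keep moving, no perturbation is needed. The first entry of the minimum below gives the $O(\log^2T)$ bound of \cite[Theorem 2]{KB}. The second gives $O(\log T)$, the order that Qiang and Bayati \cite{QB} obtain for greedy pricing when demand covariates supply the variation.

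\begin{theorem}[Logarithmic Regret]\label{thm:log}
Let $\rho=0$, and suppose that $|c_t-c_{t-1}|\ge\sigma>0$ for all $t\ge2$. For every $T\ge3$, the policy \eqref{eq:policy} satisfies
\[
\Delta^\pi(T)\le C_0+\Big(C_2+\frac{C_3}{\sigma^2}
\min\Big\{\log T,\frac{8P^2}{\sigma^2}\Big\}\Big)\log T,
\]
where the constants $C_0,C_2,C_3$ do not depend on $\sigma$.
\end{theorem}

\section{Conclusion}
The regret of the perturbed myopic policy is governed by two scalars, a slope error and a sample quantile, and a second-moment calculation controls each. Lemma \ref{lem:slope} applies to any feasible policy with a deterministic lower bound on price dispersion. The argument given here does not determine whether the logarithm in Theorem \ref{thm:main} can be removed.

\appendices

\section{Proof of Lemma \ref{lem:slope}}
For $k\ge2$, put $x_k:=p_k-\bar p_k=\frac{k-1}{k}(p_k-\bar p_{k-1})$. Since $\bar p_k-\bar p_{k-1}=x_k/(k-1)$, the definition of $M_k$ gives
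\[
M_k=M_{k-1}+x_k(\eps_k-\bar\eps_{k-1}).
\]
The same identity with prices in place of shocks reads $J_k=J_{k-1}+x_k(p_k-\bar p_{k-1})$. Hence $A_k:=\ell+J_k$ satisfies $A_k\ge A_{k-1}+x_k^2$.

Both $x_k$ and $A_k$ are $\mathcal F_{k-1}$-measurable, while $\eps_k$ is centered and independent of $\mathcal F_{k-1}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E[M_k^2\mid\mathcal F_{k-1}]
&=(M_{k-1}-x_k\bar\eps_{k-1})^2+vx_k^2\\
&\le (A_{k-1}+x_k^2)\Big(\frac{M_{k-1}^2}{A_{k-1}}+\bar\eps_{k-1}^{\,2}\Big)+vx_k^2 .
\end{align*}
Replace $x_k^2$ by its upper bound $A_k-A_{k-1}$, divide by $A_k^2$, and use $A_k\ge A_{k-1}\ge\ell$ to get
\[
\E\Big[\frac{M_k^2}{A_k^2}\,\Big|\,\mathcal F_{k-1}\Big]
\le\frac{M_{k-1}^2}{A_{k-1}^2}+\frac{\bar\eps_{k-1}^{\,2}}{\ell}
+\frac v{A_{k-1}}-\frac v{A_k}.
\]
Take expectations and sum over $k=2,\dots,t$. As $M_1=0$, $A_1=\ell$, and $\E[\bar\eps_k^{\,2}]=v/k$, we obtain
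\[
\E\Big[\frac{M_t^2}{A_t^2}\Big]\le\frac v\ell\Big(1+\sum_{k=1}^{t-1}\frac1k\Big)
\le\frac{3v\log t}{\ell}.
\]
Finally, $A_t\le2J_t$, so $u_t^2\le4M_t^2/A_t^2$ by \eqref{eq:clip}. \qed

\section{Proof of Proposition \ref{prop:quantile}}
Let $U$ be the $i$th smallest of $t$ independent uniform variables on $(0,1)$, where $i=\lceil\alpha t\rceil$. It has the $\mathrm{Beta}(i,t+1-i)$ distribution, with mean $m=i/(t+1)$ and variance $m(1-m)/(t+2)$ \cite{DN}. Note that $|m-\alpha|\le1/(t+1)$. The function $F^{-1}$ is nondecreasing, so $Q_t(\eps)$ is distributed as $F^{-1}(U)$. It is also $L$-Lipschitz on $(0,1)$ by Assumption \ref{ass:F}. Therefore
\[
\frac{\E[\xi_t^2]}{L^2}\le\E[(U-\alpha)^2]
\le\frac1{4(t+2)}+\frac1{(t+1)^2}\le\frac1{2t},
\]
as claimed. \qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:price}}\label{app:main}
Let $t\ge3$ be odd. By \eqref{eq:policy} and the choice of sign in $\delta_k$,
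\begin{equation}\label{eq:gap}
|p_k-p_{k-1}|=\tfrac12|c_k-c_{k-1}|+\rho k^{-1/4}
\end{equation}
for $k=3,5,\dots,t$. These are at least $t/3$ disjoint pairs of days, and two prices at distance $d$ contribute at least $d^2/2$ to $J_t$. Thus $J_t\ge\rho^2\sqrt t/6$. Lemma \ref{lem:slope} and \eqref{eq:error} now give
\begin{equation}\label{eq:rate}
\E[e_t^2]\le\frac{36\kappa^2v}{\underline a^2\rho^2}\,\frac{\log t}{\sqrt t}
+\frac{L^2}{4\underline a^2\,t}.
\end{equation}
The squared pricing errors on days $t+1$ and $t+2$ add up to at most $3e_t^2+2\rho^2/\sqrt t$, which proves Corollary \ref{cor:price}. The first three days cost at most $C_0:=3a(\kappa+\overline c)^2$, so \eqref{eq:regret} yields
\begin{equation}\label{eq:sum}
\Delta^\pi(T)\le C_0+a\sum_{\substack{3\le t<T\\ t\text{ odd}}}
\Big(3\,\E[e_t^2]+\frac{2\rho^2}{\sqrt t}\Big).
\end{equation}
Over this range, $\sum t^{-1/2}\le\sqrt T$ and $\sum t^{-1}\le\frac12\log T$. Substituting \eqref{eq:rate} proves the theorem with
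\[
C_1:=\frac{108\,a\kappa^2v}{\underline a^2\rho^2}+2a\rho^2,\qquad
C_2:=\frac{3aL^2}{8\underline a^2},
\]
since $\log T\ge1$. \qed

\section{Proof of Theorem \ref{thm:log}}
For odd $t\ge3$, \eqref{eq:gap} now gives $J_t\ge\sigma^2t/24$. Moreover, $|M_t|\le|\sum_{k\le t} p_k\eps_k|+P|\sum_{k\le t}\eps_k|$, and each sum has orthogonal terms, so $\E[M_t^2]\le4P^2vt$. Using either Lemma \ref{lem:slope}, or this estimate together with \eqref{eq:clip}, we find
\[
\E[u_t^2]\le\frac{288\,v}{\sigma^2t}\min\Big\{\log t,\frac{8P^2}{\sigma^2}\Big\}.
\]
Substitution into \eqref{eq:error} and \eqref{eq:sum}, which both hold for $\rho=0$, proves the claim with $C_0$ and $C_2$ as in Appendix \ref{app:main} and $C_3:=216\,a\kappa^2v/\underline a^2$. \qed

\section{Proof of Lemma \ref{lem:bounded}}\label{app:bounded}
The argument is deterministic. Fix an odd $t$ and put $z_k:=\eps_k-u_t(p_k-\bar p_t)$. By \eqref{eq:clip}, or trivially if $J_t=0$,
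\[
\sum_{k=1}^tz_k^2=\sum_{k=1}^t\eps_k^2-2u_tM_t+u_t^2J_t\le tB^2 .
\]
Let $\beta:=\min\{\alpha,1-\alpha\}$. At least $\beta t$ of $|z_1|,\dots,|z_t|$ are no smaller than $|Q_t(z)|$, so $|Q_t(z)|\le B/\sqrt\beta$. By \eqref{eq:cancel}, $\widehat q_t=b+Q_t(z)-u_t\bar p_t$. With $g_t:=u_t/\widehat a_t$, the policy \eqref{eq:policy} therefore satisfies
\begin{equation}\label{eq:feedback}
\big|p_{t+j}-\tfrac12g_t\bar p_t\big|\le
K:=\frac{\overline c}2+\rho+\frac{\overline b+B/\sqrt\beta}{2\underline a}
\end{equation}
for $j=1,2$. Including these two prices in the average gives
\begin{equation}\label{eq:average}
|\bar p_{t+2}|\le\frac{|t+g_t|\,|\bar p_t|+2K}{t+2}.
\end{equation}
Now $g_t=1-a/\widehat a_t$ lies in $[-G,1]$, where $G:=\overline a/\underline a$. For $t\ge G$ we thus have $|t+g_t|\le t+1$, and \eqref{eq:average} implies $|\bar p_{t+2}|\le\max\{|\bar p_t|,2K\}$. For each of the finitely many $t<G$, it implies $|\bar p_{t+2}|\le G|\bar p_t|+K$. Hence $|\bar p_t|$ is bounded over odd $t$ in terms of $|p_1|$, $G$, and $K$. By \eqref{eq:feedback}, so is every price. \qed

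\end{document}
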